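# Global Convergence of the Minimum Error Learning Subspace Method for a Family of Two-Class Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Error Learning Subspace method (MELS) of Watanabe and Katagiri trains class subspaces by stochastic descent on a smoothed error count. However, its convergence theorem concerns only a local minimum of the smoothed loss. In this paper we obtain the global minimum of the error probability itself, for two classes whose subspaces in $\mathbb R^d$ have a common dimension $p\le d/2$. We assume that the prior-weighted densities of the unit-length patterns are bounded away from zero, and that their difference is a smooth function, with positive derivative, of a quadratic form. After a linear change of coordinates, this covers any two centered elliptical classes with nonproportional scatter matrices. The Bayes rule need not be a subspace rule. With steps of order $t^{-\gamma}$, $1/2<\gamma<1$, a slowly sharpened sigmoid and a vanishing margin, the error probability of MELS converges to its global minimum with probability one from every initial state. We also give optimal subspaces in closed form.

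## 1 Introduction

The Subspace Method (SM) represents each class by a linear subspace and recognizes a pattern by comparing the lengths of its projections [1]. Watanabe and Katagiri [2] derived a training rule for it, MELS, from the Minimum Classification Error/Generalized Probabilistic Descent method (MCE/GPD) [3]. Their main result [2, Theorem 3] asserts convergence with probability one to a local minimum of a smoothed expected loss.

Two gaps separate this assertion from minimum error recognition. A local minimum may be a poor recognizer, and the smoothed loss differs from the error probability. The later general theory of stochastic gradient descent does not close the first gap, because that requires knowledge of the particular error surface.

In this paper we close both gaps for a family of two-class problems. We show that every approximately second-order stationary point is nearly optimal, and that MELS reaches such points through its own sampling noise. The adjustment rule of [2] is retained, and only its loss function is scheduled. No restarts, artificial noise or special initialization are used. Our assumptions are stronger than those of [2]. For more than two classes, or unequal dimensions, we prove only the stationarity result.

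## 2 Conventional Results

### 2.1 Recognition with Class Subspaces

Class $C_s$ $(s=1,\dots,K)$ has a $d\times p_s$ orthonormal base matrix $U_s$, whose range is $\mathcal V_s$. Its discriminant function is

$$g_s(x)=x^TP_sx,\qquad P_s=U_sU_s^T. \tag{1}$$

The largest $g_s(x)$ determines the class, and ties are broken uniformly at random. Only the direction of $x$ matters, so we take $\|x\|=1$.

Let $\nu$ be the uniform probability measure on the unit sphere. We write $f_k$ for the prior probability of $C_k$ times its density with respect to $\nu$. The state $\lambda=(P_1,\dots,P_K)$ ranges over a compact manifold $\mathcal M$, which carries the Frobenius metric. Its error probability is $E(\lambda)$, and $E^*=\inf_{\mathcal M}E$.

### 2.2 A Brief Review of MELS and Later Work

Given a pattern $x_t$ of class $C_k$ and a loss $\ell_k$, MELS forms

$$\tilde U_s=U_s-2\varepsilon_t\,\frac{\partial \ell_k}{\partial g_s}\,(I-P_s)x_tx_t^TU_s\qquad(s=1,\dots,K) \tag{2}$$

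and orthonormalizes each $\tilde U_s$. This takes $\lambda_t$ to $\lambda_{t+1}$.

Rule (2) is a Riemannian stochastic gradient method. For such methods, Bonnabel [4] proved that the gradient tends to zero, and Hsieh et al. [5] proved avoidance of strict saddle manifolds when the noise excites every direction. Related results give convergence to one critical point under Łojasiewicz conditions [6] and weaken the excitation requirement [7]. These results leave open whether the value reached is globally minimal. Annealing gives global convergence in probability for a smooth objective, but it injects extra noise [8].

The closest global results for gradient methods concern other problems. Brockett [9] analyzed linear functions on the symmetric matrices with a given spectrum. Diakonikolas et al. [10] showed that stationary points of a sigmoid loss suffice for learning halfspaces with Massart noise, where the Bayes rule belongs to the model. Bietti, Bruna and Pillaud-Vivien [11] proved global convergence of a subspace gradient flow for Gaussian regression when the link function is continually refitted or is radial. They also found bad local optima for other fixed links. We know of no earlier global guarantee for the error probability of MELS.

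## 3 MELS for Globally Minimum Error Recognition

### 3.1 Formalization

For a slope $\beta\ge1$ and a margin $0\le\delta\le1$, we use the misclassification measure and loss

$$\Delta_k=-(1+\delta)g_k+\frac1\beta\log\Big(\frac1{K-1}\sum_{j\ne k}e^{\beta g_j}\Big),\qquad \ell_k=\frac{1+\sigma(\beta\Delta_k)}2. \tag{3}$$

The sigmoid $\sigma$ is odd, has three bounded continuous derivatives, and satisfies

$$\sigma(+\infty)=1,\qquad 0<\sigma'(u)\le C(1+|u|)^{-3}. \tag{4}$$

Examples are $\tanh u$ and $u/\sqrt{1+u^2}$. For $\delta=0$, (3) is a standard MCE loss. Margins have been used in MCE before [12]. Here the margin serves to make the sampling noise act in every direction.

Let $L_{\beta,\delta}$ be the expected loss, and put

$$\Lambda(\beta)=\max\Big\{2,\ \beta,\ 1\big/\min_{|u|\le2\beta}\sigma'(u)\Big\}.$$

We call $\lambda$ *$(\beta,\delta)$-stationary* if the gradient and Hessian on $\mathcal M$ satisfy

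$$\|\operatorname{grad}L_{\beta,\delta}(\lambda)\|\le\delta,\qquad \operatorname{Hess}L_{\beta,\delta}(\lambda)\succeq-\delta I. \tag{5}$$

The iterations $2^n\le t<2^{n+1}$ form *stage $n$*. We use the following assumptions, in which $b\ge1$ is a constant.

- **a1)** The labeled patterns are independent and identically distributed, and every $f_k$ is bounded below by a positive constant.
- **a2)** $\varepsilon_t=\varepsilon_1t^{-\gamma}$, with $\varepsilon_1>0$ and $1/2<\gamma<1$.
- **a3)** Stage $n$ uses the margin $\delta_n=2^{-\kappa n}$, where $\kappa=\min\{1-\gamma,2\gamma-1\}/40$. Its slope $\beta_n$ is deterministic and nondecreasing in $n$, and $\Lambda(\beta_n)^b\delta_n\le1$ for all large $n$.
- **a4)** $K=2$, $p_1=p_2=p\le d/2$, and
$$f_1(x)-f_2(x)=\psi(x^TSx).$$
Here $S$ is symmetric, with eigenvalues $s_1\ge\dots\ge s_d$ and $s_1>s_d$. The function $\psi$ is $C^2$ with $\psi'>0$ on $[s_d,s_1]$.

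The choice $\sigma=\tanh$, $\beta_n=\sqrt{n+1}$ satisfies a3) for every $b$. The algorithm uses neither $S$ nor $\psi$. The density conditions in a1) and a4) hold in the following cases.

*Elliptical classes.* The direction of a centered elliptical vector with positive definite scatter matrix $\Sigma_k$ has density proportional to $(x^T\Sigma_k^{-1}x)^{-d/2}$ [13]. Suppose that $\Sigma_1,\Sigma_2$ are not proportional and that $\Sigma_1^{-1}+\Sigma_2^{-1}=I$. For any positive priors, a4) holds with
$$S=\Sigma_2^{-1},\qquad \psi(u)=c_1(1-u)^{-d/2}-c_2u^{-d/2}\quad(c_1,c_2>0).$$
Any nonproportional pair takes this form when the raw patterns are multiplied by $(\Sigma_1^{-1}+\Sigma_2^{-1})^{1/2}$. The minimum $E^*$ then refers to subspaces in the new coordinates.

*Noisy quadratic labels.* Let $x$ be uniform and $\Pr(C_1\mid x)=\phi(x^TSx)$, where $\phi$ is smooth, $0<\phi<1$ and $\phi'>0$. If $S$ is a difference of two rank-$p$ orthogonal projections and $\phi(0)=1/2$, then $E^*$ is the Bayes error.

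### 3.2 Global Convergence Property

We begin with the error surface. Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $S$ for $s_1,\dots,s_d$. Write $i'=d+1-i$ and

$$a_i^*=\frac{s_i-s_{i'}}{s_1-s_d}\qquad(i=1,\dots,p).$$

We also write $L_{\infty,0}=E$.

**Theorem 1** *Assume a4). There are $b(d)\ge3$, depending only on $d$, and $C,\bar\delta>0$, depending only on $d,S,\psi,\sigma$, with the following properties.*

*(i) The value $E^*$ is attained by*

$$\begin{aligned}\mathcal V_1&=\operatorname{span}\{\sqrt{1+a_i^*}\,e_i+\sqrt{1-a_i^*}\,e_{i'}:i\le p\},\\ \mathcal V_2&=\operatorname{span}\{\sqrt{1-a_i^*}\,e_i+\sqrt{1+a_i^*}\,e_{i'}:i\le p\}.\end{aligned} \tag{6}$$

*(ii) If $0\le\delta\le\bar\delta$ and $\Lambda(\beta)^{b(d)}\delta\le1$, then every $(\beta,\delta)$-stationary $\lambda$ satisfies*
$$L_{\beta,0}(\lambda)\le E^*+C\beta^{-9/5}.$$

*(iii) If $\eta>0$ and $L_{\beta,0}(\lambda)\le E^*+\eta$, then $L_{\beta',0}(\lambda)\le E^*+C\eta^{9/20}$ for all $\beta\le\beta'\le\infty$.*

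*Proof.* This is given in Appendix A. □

The subspaces (6) do not depend on $\psi$, and in general they are not orthogonal to each other. The next theorem describes the training sequence for any number of classes and any dimensions.

**Theorem 2** *Assume a1)–a3) with $b=1$, and let $\lambda_1$ be arbitrary. With probability one, for all large $n$:*

*(i) some $\lambda_t$ in stage $n$ is $(\beta_n,\delta_n)$-stationary;*

*(ii) $L_{\beta_n,\delta_n}(\lambda_u)\le L_{\beta_n,\delta_n}(\lambda_t)+\delta_n$ whenever $2^n\le t\le u\le2^{n+1}$.*

*Proof.* This is given in Appendix B. □

Combining the two theorems gives the main result.

**Theorem 3** *Assume a1)–a4) with $b=b(d)$, and let $\lambda_1$ be arbitrary. With probability one, for all large $n$ and every $t$ in stage $n+1$,*

$$E^*\le E(\lambda_t)\le E^*+C\beta_n^{-1/3}, \tag{7}$$

*where $C$ depends only on $d,S,\psi,\sigma$. In particular, if $\beta_n\to\infty$, then*

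$$E(\lambda_t)\longrightarrow\min_{\lambda\in\mathcal M}E(\lambda)\quad\text{with probability one.}$$

*Proof.* By (3), $|L_{\beta,\delta}-L_{\beta,0}|\le C\beta\delta$. By a3) and $b\ge3$, we have $\beta_n\delta_n\le\beta_n^{-2}$ for large $n$. Theorem 2(ii) therefore shows that $L_{\beta_n,0}$ rises by at most $C\beta_n^{-2}$ within stage $n$.

Apply Theorem 1(ii) at the iterate supplied by Theorem 2(i). At the end of stage $n$ we obtain
$$L_{\beta_n,0}(\lambda_{2^{n+1}})\le E^*+C\beta_n^{-9/5}.$$
Theorem 1(iii), followed by the bound on the rise in stage $n+1$, gives
$$L_{\beta_{n+1},0}(\lambda_t)\le E^*+C\beta_n^{-81/100}$$
throughout that stage. Now apply Theorem 1(iii) with $\beta'=\infty$. Since $\frac{81}{100}\cdot\frac9{20}>\frac13$, (7) follows. □

For $\sigma(u)=u/\sqrt{1+u^2}$ we have $\Lambda(\beta)\le12\beta^3$, so $\beta_n=2^{\kappa n/(4b)}$ is admissible. This gives the almost sure rate $E(\lambda_t)-E^*=O(t^{-\kappa/(12b)})$. The exponent is small, and we have not computed $b(d)$. We make no claim that the subspaces themselves converge.

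### 3.3 Role of the Assumptions

*The margin cannot simply be omitted.* Let $d=2p$, $\delta=0$ and $P_1+P_2=I$. For a scalar $\mu$, rule (2) reads
$$\tilde U_1=U_1+\mu P_2xx^TU_1,\qquad \tilde U_2=U_2-\mu P_1xx^TU_2.$$
Hence $\tilde U_1^T\tilde U_2=0$, and the subspaces remain orthogonal forever. If $a_p^*<1$, then (11) and (16) below, with $a=(1,\dots,1)$, show that the error stays bounded away from $E^*$. The same holds for $L_{\beta,0}$, uniformly in large $\beta$. By Theorem 1(ii), such a run cannot converge to a local minimum when $\beta$ is large. Thus the local-minimum assertion of [2] also needs a condition on the noise or the initial state.

*The monotonicity of $\psi$ matters.* Let $d=2$, $p=1$, $x=(\cos\varphi,\sin\varphi)$ and
$$f_{1,2}=\tfrac12\pm\tfrac1{10}(\cos2\varphi-3\cos6\varphi).$$
Then $f_1-f_2$ is a nonmonotone cubic in $x_1^2-x_2^2$. If $g_1-g_2$ is a positive multiple of $\cos2(\varphi-u)$, direct integration gives $E=\frac12-(\cos2u+\cos6u)/(5\pi)$. This has nonglobal local minima at $\cos2u=-1/\sqrt6$.

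## 4 Conclusions

For the two-class problems described by a1) and a4), MELS with the schedules a2) and a3) and an unbounded slope attains the minimum error probability in the limit, from every initial state. The minimum is taken over all pairs of subspaces of the given dimension, whether or not one of them realizes the Bayes rule. We leave open the corresponding questions for unequal dimensions and for more than two classes.

## Appendix

## A Proof of Theorem 1

### A.1 Preliminaries

By an affine change of the argument of $\psi$, assume that $\operatorname{tr}S=0$ and $\|S\|=1$. Then $m(x)=\psi(x^TSx)$ is defined on the unit ball $B$. Put $A=P_1-P_2$ and $q(x)=x^TAx$. Then

$$L_{\beta,0}=\frac{1-F_\beta(A)}2,\qquad F_\beta(A)=\int m\,\sigma(\beta q)\,d\nu. \tag{8}$$

For $\beta=\infty$, read $\operatorname{sgn}q$ in place of $\sigma(\beta q)$. The positive constants $c,C$ depend only on $d,S,\psi,\sigma$.

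Write $\Lambda=\Lambda(\beta)$. A quantity is *negligible* if its norm is at most $C\Lambda^\theta\delta^{1/\theta}$, where $\theta\ge1$ depends only on $d$. We write $X\approx Y$ if $X-Y$ is negligible, and $u\lesssim v$ if $(u-v)_+$ is negligible. Negligibility is preserved by finite sums, fixed roots, and multiplication by fixed powers of $\Lambda$. For $\delta=0$ these relations are exact.

Only finitely many such operations occur below, so one $\theta$ serves for all of them. We set $b(d)=2\theta(\theta+2)$. Under the hypothesis of (ii), every negligible quantity is then at most

$$C\Lambda^{-2}\bar\delta^{\,1/(2\theta)}. \tag{9}$$

We use two standard facts.

*Łojasiewicz inequality* [14, §2.6]. Let $\Phi\ge0$ be continuous and semialgebraic on a compact semialgebraic set, with nonempty zero set $Z$. Then $\operatorname{dist}(\cdot,Z)\le C\Phi^{r}$ for some $C,r>0$. In particular, two bounded symmetric matrices with negligible commutator lie at negligible distance from a commuting symmetric pair.

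*Two-subspace decomposition* [15]. The space is an orthogonal sum of lines and planes invariant under both $P_1$ and $P_2$. In each plane, their ranges are two lines at an angle $\varphi\in(0,\pi/2)$, and $A$ has eigenvalues $\pm\sin\varphi$.

Since the ranks are equal, the ordered spectrum of $A$ is consequently
$$a_1,\dots,a_p,0,\dots,0,-a_p,\dots,-a_1,\qquad 1\ge a_1\ge\dots\ge a_p\ge0.$$

In an ordered eigenbasis of $S$, put $z_i=x_i^2-x_{i'}^2$ for $i\le p$, and $q^*=a^*\cdot z$. Exchanging $x_i$ and $x_{i'}$ for all $i\le p$ preserves $\nu$, changes $z$ to $-z$, and subtracts $(s_1-s_d)q^*$ from $x^TSx$. By the mean value theorem there is a function $\omega$, with $c\le\omega\le C$, such that

$$\int m\,H(z)\,d\nu=\int\omega\,q^*H(z)\,d\nu\quad\text{for every bounded measurable odd }H. \tag{10}$$

Set $F^*=\int\omega|q^*|\,d\nu$.

Write $z_i=r_i^2\cos2\varphi_i$ in polar coordinates. Given the radii, the angles are independent and uniform. The event that all $r_i^2\ge1/(2p)$ has positive probability. Hence

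$$\text{the law of }z\text{ dominates }c\cdot\text{Lebesgue measure on }[-\tfrac1{2p},\tfrac1{2p}]^p. \tag{11}$$

Put $h=\min\{1,(\beta a_1)^{-1}\}$. The part of this cube where $|\beta a\cdot z|\le1$ contains a centered box, with side $ch$ along $a$ and sides $c$ in the orthogonal directions. (If $a=0$, take $h=1$ and any direction.) Let $v$ be the component of $a^*$ orthogonal to $a$. Since $\|a^*\|\ge1$, integration over the box gives

$$\int_{|\beta a\cdot z|\le1}|q^*|\,d\nu\ge ch^2,\qquad \int_{|\beta a\cdot z|\le1}(q^*)^2\,d\nu\ge ch\|v\|^2. \tag{12}$$

Finally, fix $\alpha=9/10$. For a standard Gaussian vector $y$, the form $y^TAy$ equals $2a_1\zeta_1\zeta_2$ plus an independent term, where $\zeta_1,\zeta_2$ are independent standard normal variables. Also $\sup_u\mathbb E|\zeta_1-u|^{-\alpha}<\infty$. Conditioning gives $\mathbb E|y^TAy|^{-\alpha}\le Ca_1^{-\alpha}$. The length and direction of $y$ are independent, so

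$$\int|q|^{-\alpha}d\nu\le Ca_1^{-\alpha}. \tag{13}$$

From (4) we also have

$$u^2\sigma'(u)+(1+|u|)(1-\sigma(|u|))\le C|u|^{-\alpha}. \tag{14}$$

### A.2 Rotating Both Subspaces Together

The following lemma is a nonlinear counterpart of Brockett's description [9] of the maxima of $\operatorname{tr}(SOAO^T)$ over orthogonal $O$.

**Lemma 1** *Suppose that, for every skew-symmetric $\Omega$ with $\|\Omega\|_{\rm op}\le1$, the function $u\mapsto F_\beta(e^{u\Omega}Ae^{-u\Omega})$ has first derivative $\approx0$ and second derivative $\lesssim0$ at zero. Then, in some orthonormal basis, $S$ and $A$ both differ negligibly from diagonal matrices with nonincreasing entries.*

*Proof.* Put
$$w(x)=\psi'(x^TSx)\,\sigma'(\beta q(x)),\qquad W=\int_Bw(x)\,xx^Tdx.$$
The values of $w$ on $B$ and the eigenvalues of $W$ lie in $[c/\Lambda,C]$. Let $g=\sigma(\beta q)$ and $\mathcal D=x_i\partial_j-x_j\partial_i$. For a rotation in the $(i,j)$ plane, the hypotheses say that

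$$\int m\,\mathcal Dg\,d\nu\approx0,\qquad \int m\,\mathcal D^2g\,d\nu=-\int\mathcal Dm\,\mathcal Dg\,d\nu\lesssim0. \tag{15}$$

*Step 1: symmetries of $w$.* By the divergence theorem, the first integral in (15) is a dimensional constant times
$$\int_B(\partial_im\,\partial_jg-\partial_jm\,\partial_ig)\,dx=4\beta(SWA-AWS)_{ij}.$$
Thus $\hat S=W^{1/2}SW^{1/2}$ and $\hat A=W^{1/2}AW^{1/2}$ have negligible commutator. They are therefore diagonal, up to negligible terms, in a common orthonormal basis.

Let $D$ be the reflection that reverses one vector of this basis, and put $J=W^{1/2}DW^{-1/2}$. Then
$$J^2=I,\quad JWJ^T=W,\quad J^TSJ\approx S,\quad J^TAJ\approx A,\quad \|J\|^2\le C\Lambda.$$

*Step 2: $J$ is almost orthogonal.* Put $\chi(x)=\|Jx\|^2-\|x\|^2$. Then
$$\int_Bw\chi\,dx=\operatorname{tr}(JWJ^T)-\operatorname{tr}W=0.$$
The map $J$ preserves Lebesgue measure and the set $B_0=B\cap JB$. On $B_0$ we have $\chi(Jx)=-\chi(x)$ and $w(Jx)\approx w(x)$. The integral of $w\chi$ over $B_0$ is therefore negligible, and hence so is its integral over $B\setminus B_0$.

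On $B\setminus B_0$ we have $\chi\ge\|Jx\|^2-1>0$. Since $w\ge c/\Lambda$,
$$\int_B(\|Jx\|^2-1)_+\,dx\approx0.$$
Write $\|J\|_{\rm op}^2=1+\eta$, where $\eta\ge0$. The integrand is at least $\eta/2$ on the part of $B$ within distance $\eta/(4+4\eta)$ of a maximizing unit vector. The integral is thus at least $c\eta^{d+1}/(1+\eta)^d$, which gives $\eta\approx0$. Because $J^{-1}=J$, it follows that $J^TJ\approx I$, and then $J^T\approx J$.

*Step 3: commutation.* The last relation gives $DW\approx WD$. This holds for each reflection $D$ of Step 1, so $W$ is diagonal in that basis up to negligible terms. Hence $[W,\hat S]\approx0$ and $[W,\hat A]\approx0$. Multiplying on both sides by $W^{-1/2}$ gives $[W,S]\approx0$ and $[W,A]\approx0$. Therefore
$$W[S,A]\approx SWA-AWS\approx0,$$
and $[S,A]\approx0$.

*Step 4: ordering.* Choose an orthonormal basis in which $S\approx\operatorname{diag}(\tilde s_i)$ and $A\approx\operatorname{diag}(\tilde a_i)$. The second relation in (15) becomes
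$$-4\beta(\tilde s_i-\tilde s_j)(\tilde a_i-\tilde a_j)\int w\,x_i^2x_j^2\,d\nu\lesssim0.$$
The integral is at least $c/\Lambda$. Thus every product $(\tilde s_i-\tilde s_j)(\tilde a_i-\tilde a_j)$ has negligible negative part. By the Łojasiewicz inequality, a negligible change of $(\tilde s,\tilde a)$ makes all these products nonnegative. One permutation then sorts both vectors. □

### A.3 Changing the Angles between the Subspaces

Put $R_s=I-2P_s$. The tangent vectors at $P_s$ are the symmetric matrices $X_s$ that anticommute with $R_s$. The geodesic $e^{u[X_s,P_s]}P_se^{-u[X_s,P_s]}$ has initial velocity $X_s$ and acceleration $2X_s^2R_s$.

The next lemma turns second-order conditions on the subspaces into first-order conditions on the $a_i$. Implications of this kind are studied for general parametrizations in [16].

**Lemma 2** *Let $M$ be a symmetric matrix commuting with $P_1$ and $P_2$. Suppose that*
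$$Q(X_1,X_2):=\|X_1-X_2\|^2-\langle M,X_1^2R_1-X_2^2R_2\rangle\ge0$$
*for all tangent $X_1,X_2$. In any ordered orthonormal eigenbasis of $A$, put $\mu_i=M_{ii}-M_{i'i'}$ for $i\le p$. Then $\mu_i\ge0$ if $a_i=1$, and $\mu_i=0$ if $a_i<1$.*

*Proof.* Suppose that $a_i=1$. The $i$-th and $i'$-th basis vectors $u,v$ lie in $\mathcal V_1\cap\mathcal V_2^\perp$ and $\mathcal V_1^\perp\cap\mathcal V_2$, respectively. The matrix $X=uv^T+vu^T$ is tangent at both projections, and $Q(X,X)=2\mu_i$.

Suppose that $a_i=0$. Then $\ker A$ has dimension greater than $d-2p$. It is the sum of $\mathcal V_1\cap\mathcal V_2$ and $\mathcal V_1^\perp\cap\mathcal V_2^\perp$, whose dimensions differ by $d-2p$. Both summands are therefore nonzero, and both are invariant under $M$. Take unit eigenvectors $u,v$ of $M$ in the respective summands, with eigenvalues $m_u,m_v$. For $X=uv^T+vu^T$,
$$Q(X,\xi X)=2(1-\xi)^2-(1-\xi^2)(m_v-m_u).$$
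Nonnegativity near $\xi=1$ forces $m_u=m_v$. Thus $M$ is scalar on $\ker A$, and $\mu_i=0$.

Finally suppose that $0<a_i<1$. Apply the two-subspace decomposition within each eigenspace of $M$. This splits $\ker(A^2-a_i^2I)$ into planes, on each of which $M$ is scalar. The angle is the same in all these planes. In suitable bases, $R_1,R_2$ therefore act on each of them by the same two reflections $r_1,r_2$.

Consider two such planes, with scalars $m_1,m_2$. On their sum define
$$j=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad X=\begin{pmatrix}0&j\\-j&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&r_1j\\r_1j&0\end{pmatrix},$$
and extend $X,Y$ by zero. Since $j$ anticommutes with every plane reflection, $X$ is tangent at both projections and $Y$ is tangent at $P_1$. On the sum of the planes,
$$X^2=Y^2=I,\qquad XY=YX=\operatorname{diag}(r_1,-r_1).$$
As $\operatorname{tr}r_s=0$, we obtain
$$Q(X+\xi Y,X)=4\xi^2-4\xi(m_1-m_2).$$
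This forces $m_1=m_2$. Hence $M$ is scalar on $\ker(A^2-a_i^2I)$, and $\mu_i=0$. □

### A.4 Proof of (i) and (iii)

Fix $\lambda$ and a finite $\beta$, and maximize $F_\beta(OAO^T)$ over orthogonal $O$. Lemma 1 applies at a maximizer with $\delta=0$. That maximizer therefore shares an ordered eigenbasis with $S$. By (10) and (12),

$$F_\beta(A)\le\int\omega\,q^*\sigma(\beta a\cdot z)\,d\nu\le F^*-c\min\{1,(\beta a_1)^{-2}\}. \tag{16}$$

Letting $\beta\to\infty$ gives $F_\infty(A)\le F^*$. The subspaces (6) have $q=q^*$, so they attain equality by (10). This proves (i), with $E^*=(1-F^*)/2$.

For (iii) we may assume that $\eta$ is small, since all losses lie in $[0,1]$. Then (16) gives $(\beta a_1)^{-2}\le C\eta$. By (13) and (14), for $\beta'\ge\beta$,
$$|F_{\beta'}(A)-F_\beta(A)|\le C\int(1-\sigma(\beta|q|))\,d\nu\le C(\beta a_1)^{-\alpha}\le C\eta^{9/20}.$$

### A.5 Proof of (ii)

The first two derivatives of $L_{\beta,\delta}-L_{\beta,0}$ are $O(\beta^3\delta)$. By (5), the function $F_\beta(P_1-P_2)$ on $\mathcal M$ thus has negligible gradient, and its Hessian is $\lesssim0$ on unit vectors. Joint rotations have bounded velocity and acceleration, so Lemma 1 applies.

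Put
$$M=\nabla F_\beta(A)=\beta\int m\,\sigma'(\beta q)\,xx^Td\nu.$$
The gradient condition says that $[M,P_s]\approx0$ for $s=1,2$. The Hessian in the direction $(X_1,X_2)$ equals
$$D^2F_\beta(A)[X_1-X_2,X_1-X_2]+2\langle M,X_1^2R_1-X_2^2R_2\rangle,$$
and $\|D^2F_\beta\|\le C\beta^2$. For a large constant $C_1$, the matrix $\hat M=M/(C_1\beta^2)$ therefore has norm at most one and satisfies the hypotheses of Lemma 2 up to negligible errors.

To remove these errors, consider all tuples $(S,P_1,P_2,\hat M,O)$ in which $S,\hat M$ are symmetric of norm at most one, $(P_1,P_2)\in\mathcal M$, and $O$ is orthogonal. On this compact set, let $\Phi$ be the sum of the following quantities:

- the norms $\|[\hat M,P_s]\|$ for $s=1,2$;
- the maximum of $-Q$ over tangent pairs of norm at most one, with $Q$ formed from $\hat M$;
- the distances of $O^TSO$ and $O^TAO$ from the diagonal matrices with nonincreasing entries.

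The function $\Phi$ is nonnegative, continuous and semialgebraic, and it depends only on $d,p$. Its zero set is nonempty. With $O$ from Lemma 1, it is negligible at our tuple. The Łojasiewicz inequality gives a zero $(S',P_1',P_2',\hat M',O')$ at negligible distance.

Work in the basis $O'$. Ordered eigenvalues are Lipschitz functions of a symmetric matrix, so $S\approx\operatorname{diag}(s_1,\dots,s_d)$. Replace $S$ by this diagonal matrix, and $A$ by $P_1'-P_2'$. This changes $F_\beta(A)$ and $M$ negligibly and leaves $F^*$ unchanged. We now have $q=a\cdot z$.

Apply Lemma 2 to $\hat M'$ and multiply the resulting numbers by $C_1\beta^2$. By (10), we obtain numbers $\mu_i$ such that

$$\mu_i\approx\beta\int\omega\,\sigma'(\beta q)\,q^*z_i\,d\nu,\qquad \mu_i\ge0,\qquad \mu_i(1-a_i)=0. \tag{17}$$

We test these conditions against the optimal direction $a^*$, in the spirit of [10]. First,
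$$\sum_ia_i^*\mu_i\approx\beta\int\omega\,\sigma'(\beta q)(q^*)^2d\nu\ge c/\Lambda.$$
If $\bar\delta$ is small, (9) shows that some $\mu_i$ is positive. Hence $a_1=1$.

Next, (17) and $a_i^*\le1$ give $\sum a_i^*\mu_i\le\sum a_i\mu_i$. Using $2q^*q\le(q^*)^2+q^2$, and then (13) and (14), we get
$$\beta\int\omega\,\sigma'(\beta q)(q^*)^2d\nu\ \lesssim\ \beta\int\omega\,\sigma'(\beta q)q^2d\nu\le C\beta^{-1-\alpha}.$$
Write $a^*=\varrho a+v$ with $v\perp a$. Since both $a$ and $a^*$ have nonnegative entries and $a_1=1$, we have $0\le\varrho\le\sqrt p$. By (12), the left side above is at least $c\|v\|^2$. With (9), this yields
$$\|v\|^2\le C\beta^{-1-\alpha}.$$

It remains to estimate
$$F^*-F_\beta(A)=\int\omega\,\big(|q^*|-q^*\sigma(\beta q)\big)\,d\nu.$$
By (13) applied to $q^*$, the set $|q^*|\le2\|v\|$ contributes at most $C\|v\|^{1+\alpha}$. Since $\|z\|\le1$, outside this set $q$ has the sign of $q^*$ and $|q^*|\le2\varrho|q|$. There the integrand is at most $C|q|(1-\sigma(\beta|q|))$, whose integral is at most $C\beta^{-1-\alpha}$ by (13) and (14).

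Since $(1+\alpha)^2/2>9/5$, the total is at most $C\beta^{-9/5}$. Undoing the replacement of $S$ and $A$ costs at most $C\beta^{-2}$ by (9). This proves (ii). □

## B Proof of Theorem 2

Fix a large $n$, and write $\delta=\delta_n$, $\beta=\beta_n$ and $L=L_{\beta,\delta}$. Thus $\beta\le\Lambda(\beta)\le1/\delta$. Constants in this appendix do not depend on $n$ or on the current state.

Put $\tau_t=2\varepsilon_t$ and $\tau=\tau_{2^n}$. By the choice of $\kappa$, within stage $n$,

$$\tau/2\le\tau_t\le\tau\le C\delta^{40},\qquad \sum_t\tau_t\ge c\delta^{-40},\qquad \sum_t\tau_t^2\le C\delta^{40}. \tag{18}$$

The tangent projection $\Pi_\lambda$ acts on the $s$-th component by
$$X\mapsto P_sX(I-P_s)+(I-P_s)XP_s.$$
The gradient on $\mathcal M$ is $G(\lambda)=\Pi_\lambda\nabla L(\lambda)$, and the Hessian is the restriction of $\Pi_\lambda DG(\lambda)$ to the tangent space. The same formula defines $G$ on the convex hull of $\mathcal M$. There (3) gives $\|D^jG\|\le C\delta^{-j-1}$ for $j=0,1,2$.

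The increment $Z=\tilde U_s-U_s$ satisfies $U_s^TZ=0$. The new projection is therefore
$$(U_s+Z)(I+Z^TZ)^{-1}(U_s+Z)^T=P_s+ZU_s^T+U_sZ^T+O(\|Z\|^2).$$
This gives the projection form of [2, Theorem 2]:

$$\lambda_{t+1}=\lambda_t-\tau_t(G(\lambda_t)+\xi_t)+r_t,\qquad \|\xi_t\|\le C/\delta,\quad\|r_t\|\le C\tau_t^2/\delta^2. \tag{19}$$

Here $G(\lambda_t)+\xi_t=\Pi_{\lambda_t}\nabla\ell_k$, and $\xi_t$ has conditional mean zero. Taylor's formula yields

$$L(\lambda_{t+1})-L(\lambda_t)\le-\tau_t\|G(\lambda_t)\|^2-\tau_t\langle G(\lambda_t),\xi_t\rangle+C\delta^{-4}\tau_t^2. \tag{20}$$

**Lemma 3** *At every $\lambda\in\mathcal M$, and for every tuple $X$ of symmetric matrices,*
$$\mathbb E\langle\nabla\ell_k,X\rangle^2\ge c\delta^4\|X\|^2.$$

*Proof.* Put $v_s=x^TX_sx$. By (3),
$$\langle\nabla\ell_k,X\rangle=\frac\beta2\sigma'(\beta\Delta_k)\,\big[-(1+\delta)v_k+\bar v_k\big],$$
where $\bar v_k$ is a convex combination of the $v_j$ with $j\ne k$. Since $|\Delta_k|\le2$, the factor before the bracket is at least $\delta/2$. For a label $k$ maximizing $|v_k|$, the bracket has absolute value at least $\delta\max_s|v_s|$. By a1), the expectation is at least
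$$c\delta^4\int\max_s(x^TX_sx)^2\,d\nu\ge c'\delta^4\|X\|^2.\qquad\square$$

A *block* is a run of consecutive iterations in stage $n$ with $\delta^{-2}\le\sum\tau_t\le2\delta^{-2}$. The next proof compares two runs and converts displacement into descent. These two devices are adapted from Jin et al. [17].

**Lemma 4** *If a block starts at a state that is not $(\beta,\delta)$-stationary, then the conditional expected decrease of $L$ over the block is at least $c\delta^{32}$.*

*Proof.* Condition on the starting state and renumber the iterations $0,\dots,T-1$. Put $D=\sum_{t<T}\tau_t\|G(\lambda_t)\|^2$. The last terms of (20) sum to at most $C\delta^{34}$. It therefore suffices to prove that $\mathbb ED\ge c\delta^{32}$.

Let $\mathcal B$ be the ball of radius $\delta^9$ about $\lambda_0$, and let $\varpi$ be the probability of leaving it by time $T$. By (19), the Cauchy–Schwarz inequality and Doob's inequality,

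$$\delta^{18}\varpi\le\mathbb E\max_{t\le T}\|\lambda_t-\lambda_0\|^2\le6\delta^{-2}\mathbb ED+C\delta^{36}. \tag{21}$$

Any lower bound $\varpi\ge c\delta^{12}$ thus proves the lemma. In particular, we may assume that $\varpi\le1/4$.

If $\|G(\lambda_0)\|>\delta^3$, then $\|G\|\ge\delta^3/2$ on $\mathcal B\cap\mathcal M$. Hence $D\ge\delta^4/4$ with probability at least $3/4$, which suffices.

Otherwise, the Hessian $H$ at $\lambda_0$ has smallest eigenvalue $-\mu<-\delta$. Let $v$ be a corresponding unit eigenvector. On $\mathcal B\cap\mathcal M$ we have $\|G\|\le2\delta^3$ and $\|\Pi_\lambda v\|\ge1/2$. By Lemma 3, the conditional variance of $\langle\xi_t,v\rangle$ is at least $c\delta^4$ whenever $\lambda_t\in\mathcal B$.

Take an independent run $\lambda_t'$ from the same initial state. Let $\vartheta$ be the smaller of $T$ and the first time either run leaves $\mathcal B$. For $t\le\vartheta$, define
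$$w_t=\frac{\Pi_{\lambda_0}(\lambda_t-\lambda_t')}{\pi_t},\qquad \pi_t=\prod_{u<t}(1+\mu\tau_u).$$
For two states in $\mathcal B$, the component of their difference normal to $\mathcal M$ at $\lambda_0$ is at most $C\delta^9$ times the whole difference. This follows from the identity $P-P'=P(P-P')+(P-P')P'$. Thus (19) gives, for $t<\vartheta$,

$$w_{t+1}=O_tw_t-\frac{\tau_t}{\pi_{t+1}}\zeta_t+\tau_t\rho_t, \tag{22}$$

where
$$O_t=\frac{I-\tau_tH}{1+\mu\tau_t},\qquad \zeta_t=\Pi_{\lambda_0}(\xi_t-\xi_t'),\qquad \|\rho_t\|\le C\delta^6\|w_t\|+C\tau\delta^{-2}.$$
The operators $O_t$ are deterministic symmetric contractions, and $O_tv=v$. For $t\ge\vartheta$, set $\zeta_t=\rho_t=0$ and continue $w_t$ by (22).

Let $V=\sum_{t<T}\tau_t^2/\pi_{t+1}^2$. Since $\mu\le C\delta^{-2}$, the product $\pi_t$ stays bounded until the steps sum to $\delta^2$. Hence $V\ge c\tau\delta^2$, and (18) gives $\tau\delta^{-4}\le C\delta^{15}\sqrt V$.

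Expand (22) from $w_0=0$ and use the orthogonality of martingale differences:
$$\|w_t\|_{L^2}\le C\delta^{-1}\sqrt V+C\delta^6\sum_{u<t}\tau_u\|w_u\|_{L^2}.$$
Gronwall's inequality gives $\|w_t\|_{L^2}\le C\delta^{-1}\sqrt V$. Consequently, the martingale sum $N=\sum_{t<T}\tau_t\langle\zeta_t,v\rangle/\pi_{t+1}$ satisfies
$$\|N+\langle w_T,v\rangle\|_{L^2}\le C\delta^3\sqrt V.$$

For every $t<T$ we have $\Pr(t<\vartheta)\ge1/2$. The variance bound and Burkholder's inequality therefore give
$$\|N\|_{L^2}\ge c\delta^2\sqrt V,\qquad \|N\|_{L^4}\le C\delta^{-1}\sqrt V.$$
If neither run leaves $\mathcal B$, then
$$\|w_T\|\le2\delta^9e^{-1/(2\delta)}\le\delta^3\sqrt V$$
for large $n$, because $\tau$ is a constant times a fixed power of $\delta$. The complementary event has probability at most $2\varpi$. Splitting $N$ over these two events and applying Hölder's inequality, we obtain
$$c\delta^2\le C\delta^{-1}\varpi^{1/4}+C\delta^3.$$
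Hence $\varpi\ge c\delta^{12}$, and (21) proves the lemma. □

By (18), stage $n$ contains at least $c\delta^{-38}$ consecutive blocks. Stop at the first block that begins at a $(\beta,\delta)$-stationary state, or after the last block if there is none. Since $0\le L\le1$, Lemma 4 bounds the expected number of completed blocks by $C\delta^{-32}$. By Markov's inequality, (i) fails in stage $n$ with probability at most $C\delta^6$.

For (ii), the martingale terms in (20) have total variance at most $C\delta^{36}$ over the stage, and the remainder terms sum to at most $C\delta^{36}$. By Doob's inequality, (ii) fails with probability at most $C\delta^{34}$. Both failure probabilities are summable in $n$, so the Borel–Cantelli lemma gives the theorem. □
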